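# Estimating Non-Parametric Models in Crowd-Sourcing When Most of the Crowd Does Not Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

A bivariate isotonic matrix with permuted rows can be estimated at essentially the minimax rate in polynomial time. The known algorithms pool information across rows, and their analyses require every row to follow one common ranking. We show that this requirement can be dropped.

Given $\Theta(n^2)$ Bernoulli observations of an *arbitrary* $n\times n$ matrix, our polynomial time estimator has total squared error $\widetilde O(n)$ on *every* set of rows that can be reordered into a bivariate isotonic matrix. It is not told these sets, and the other rows are unrestricted. Thus the minimax rate survives a 99% majority of adversarial workers, or a crowd made of several incomparable types. The guarantee degrades gracefully under misspecification and extends to every aspect ratio, sampling rate and known partial order on the tasks. The price of the other rows is an additive term, linear in their number. Under the bipartite planted clique conjecture, efficient estimators cannot in general avoid a polynomial price.

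**Keywords:** Shape-constrained estimation, bivariate isotonic matrix, robust estimation, oracle inequality

## 1. Introduction

### 1.1. Background

Suppose that $n$ workers attempt $d$ tasks, and that worker $i$ succeeds at task $x$ with probability $M_{i,x}$. We want to estimate $M$ from the outcomes of randomly chosen attempts. Permutation-based models (Shah et al., 2021) make this possible without a parametric form. They assume that the workers can be ranked so that a better worker is at least as good at every task. When the tasks come sorted by difficulty, $M$ is then *bivariate isotonic* up to an unknown permutation of its rows.

Take $d=n$ and $\Theta(n^2)$ observations. Fitting each worker separately gives average squared error $\widetilde O(n^{-2/3})$, while the minimax rate is $\widetilde\Theta(n^{-1})$. Mao et al. (2020) achieved $\widetilde O(n^{-3/4})$ in polynomial time. Liu and Moitra (2020) reached $n^{-1+o(1)}$ by exploiting *global information*: they use many rows at once to find the columns on which two given rows should be compared. Pilliat et al. (2023) obtained the optimal rates, up to logarithms, for general dimensions and sampling rates. Pilliat et al. (2024) did the same when nothing is known about the order of the tasks.

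Global information makes the estimate for one worker depend on the behavior of the others, and all of these analyses assume that the entire crowd obeys the model. This is a strong assumption. It is violated by spammers and by colluding groups. It is also violated by two honest workers with different specialties. Oracle inequalities that allow for misspecification are known for least squares (Flammarion et al., 2019), but that estimator searches over all permutations, and its bound charges for the misfit of every row.

**Question 1** *Can the workers who fit the model still benefit from global information when we do not know who they are, and most of the crowd does not fit?*

Adversarial majorities have been studied in crowd-sourced rating (Steinhardt et al., 2016) and in list-decodable learning (Charikar et al., 2017). There the reliable participants share one target. In our problem each reliable worker has a different unknown row, and these rows are related only through an unknown ranking.

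### 1.2. Our Results

We answer Question 1 in the affirmative. Let $\lambda$ be the expected number of observations per entry. For a set $S$ of rows, let $\mathsf{opt}(S)$ be the squared Frobenius distance from the submatrix $M_S$ to the nearest row-permuted bivariate isotonic matrix.

**Theorem 1** *There is a polynomial time estimator $\widehat M$ such that, for any $M\in[0,1]^{n\times d}$, with high probability all sets $S\subseteq[n]$ simultaneously satisfy*
$$\|\widehat M_S-M_S\|_F^2\le \widetilde O\Big(\mathsf{opt}(S)+\sqrt{|S|d/\lambda}+n/\lambda\Big).$$

Here are three consequences for $d=n$ and $\lambda=1$.

- **Adversarial majorities.** If an unknown $\alpha$-fraction of the workers fits the model, their average squared error is $\widetilde O(1/(\alpha n))$. For constant $\alpha$ this is the minimax rate of the uncorrupted problem, up to logarithms. The other workers may know $M_S$, collude, and fix their answers in advance.
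- **Several types of workers.** If the crowd is a union of $k$ unknown groups, each with its own ranking, the average squared error over the whole matrix is $\widetilde O(k/n)$. By Dilworth's theorem, this holds whenever the rows are non-decreasing and no $k+1$ of them are pairwise incomparable.
- **Misspecification.** Taking $S=[n]$ gives an efficient oracle inequality, with a polylogarithmic leading factor, under no assumption on $M$.

To our knowledge, none of these guarantees was known for an efficient estimator.

In practice we may know only that some tasks are harder than others. Let $P$ be any partial order on the tasks. Define $\mathsf{opt}_P(S)$ as before, except that each row of the comparison matrix need only be monotone with respect to $P$. Let $R_P(s)$ be the minimax risk for $s$ workers who fit this model and whose ranking is *known*.

**Theorem 2** *There is a polynomial time estimator $\widehat M$ that takes $P$ as an input and has the following guarantee. For any $M\in[0,1]^{n\times d}$, with high probability all nonempty $S\subseteq[n]$ simultaneously satisfy*
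$$\|\widehat M_S-M_S\|_F^2\le \widetilde O\big(\mathsf{opt}_P(S)+R_P(|S|)+n/\lambda\big).$$
*The hidden factor does not depend on $P$.*

So, apart from the term $n/\lambda$, we compete with an oracle that removes the other workers and sorts those in $S$. Even with no other workers present, the minimax risk is $\Omega(R_P(|S|)+|S|/\lambda)$ whenever $\lambda\ge 1/d$ (Appendix D). Hence the rate is optimal up to logarithms, for every $P$, as soon as $S$ contains an inverse polylogarithmic fraction of the crowd.

In particular, one unknown ranking creates no computational vs. statistical gap for any partial order on the tasks. Total orders and antichains recover, up to logarithms, the matrix estimation rates of Pilliat et al. (2023, 2024).

For very small $S$, one might hope to replace $n/\lambda$ by $|S|/\lambda$. Our last result gives evidence that efficient estimators cannot.

**Theorem 3** *Assume the bipartite planted clique conjecture, and fix $\gamma>0$. Then Theorem 2 becomes false, already for $\lambda=1$, if $n/\lambda$ is replaced by $|S|+n^{5/6-\gamma}$.*

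Our running time is a large polynomial, and we have not optimized the logarithms. We estimate the matrix and do not output a ranking. Adversarial workers do not see the realized answers of the others. We also do not address the problem in which the columns are permuted arbitrarily.

## 2. Problem Setup

We write $M_i$ for the $i$th row of $M$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Inequalities between vectors, and positive parts $(\cdot)_+$, are taken entrywise.

A matrix $A\in[0,1]^{S\times d}$ is a *chain* if any two of its rows satisfy $A_i\le A_j$ or $A_j\le A_i$. Let $\mathsf{Iso}(S,P)$ be the set of chains whose rows are order-preserving functions on $P$. Then
$$\mathsf{opt}_P(S)=\min_{A\in\mathsf{Iso}(S,P)}\|M_S-A\|_F^2,\qquad R_P(s)=\inf_{\widehat A}\sup_A\ \mathbb E\|\widehat A-A\|_F^2 .$$
The supremum is over order-preserving maps $A:[s]\times P\to[0,1]$, observed as described below.

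Throughout, $l=\lceil\log_2(2nd(1+\lambda))\rceil$, and $\widetilde O$ hides a factor $l^{O(1)}$. *Polynomial* means $2^{O(l)}$, and *with high probability* means with probability at least $1-2^{-10l}$. We use real arithmetic, and treat singular value decompositions and convex quadratic programs as polynomial time primitives.

### 2.1. Sampling Model

We receive $\mathsf{Poi}(\lambda nd)$ independent observations. Each consists of a uniformly random position $(i,x)$ and a Bernoulli variable with mean $M_{i,x}$. Put $\sigma^2=1/\lambda$. We may assume $\sigma^2\le d$, since otherwise the zero matrix satisfies Theorems 1 and 2.

Our algorithms access the data through two kinds of queries. The second uses the Haar vectors $\psi_I$ of Section 4.

**Lemma 4** *For some $\zeta=\Theta(l^4\sigma)$ with $\zeta\ge\sigma$, we can answer $O(l^5)$ adaptive stages of polynomially many queries so that, with high probability, all answers meet the following guarantees.*

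- *A **linear query** is a row $i$ and a unit vector $u$. The answer is within $\zeta$ of $\langle M_i,u\rangle$.*
- *A **block query** is a set $G$ of rows and a set $J$ of dyadic intervals of one length. The answer is within $\zeta\sqrt{|G|+|J|}$, in operator norm, of the matrix $(\langle M_i,\psi_I\rangle)_{i\in G,I\in J}$.*

On this event the rest of the analysis is deterministic. This is why our bounds hold for all sets $S$ at once.

## 3. Technical Overview

### 3.1. Why We Do Not Sort

Liu and Moitra recursively split the rows into a lower and an upper half. They find the informative columns of a block from its column means, and run a spectral method on those columns. They then amortize the error, using the fact that a monotone column can increase by $\delta$ only $1/\delta$ times. Pilliat et al. (2024) find informative columns by comparing the rows above a block with those below it.

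We keep the amortization and the comparison of upper with lower rows. But in our setting the crowd has no order, column means may be controlled by an adversary, and a column that is discarded by mistake has to be recoverable. So we maintain an estimate of every row and improve it in rounds.

In each round, every row receives polynomially many proposals for changing its estimate. It tests them against its own fresh data. Bad proposals are then harmless, and it is enough to show that some proposals are good.

### 3.2. Our Method for Finding Blocks

Suppose the rows of a chain are currently estimated with squared error about $e$. In the analysis only, split the chain recursively according to its true order. A run from row $a$ to row $b$ suggests a set of rows, namely those whose estimates lie roughly between $\widehat M_a$ and $\widehat M_b$. It also suggests a set of columns, namely those where $\widehat M_b-\widehat M_a$ is largest. The algorithm can try all pairs $(a,b)$.

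Two facts make this work. First, any row, however it was generated, lies in at most two of these row sets at each depth. So an adversarial row cannot be reused against many parts of the chain. Second, outside the selected columns, the run is close to a low rank matrix. A spectral method can then reduce the error there by a polylogarithmic factor.

### 3.3. Our Method for Denoising a Block

The run may be a tiny part of its block, and the other rows can dominate the spectrum. Projecting onto $K$ singular directions adds squared error about $K\zeta^2$ to each row. Our routine PEEL retires the rows whose projections are large enough to afford this. The remaining rows carry little energy in those directions, so the number of large singular values drops by a constant factor. This resembles the filter of Diakonikolas et al. (2021) for list-decodable mean estimation. The difference is that we obtain a low rank oracle inequality for every subset of the rows.

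## 4. Basic Definitions

Given an ordering of the tasks, identify them with $[d]$. A *dyadic interval* is a set $(j2^k,(j+1)2^k]\subseteq[d]$. Put $\chi_I=\mathbf 1_I/\sqrt{|I|}$. If $|I|\ge2$ and $I$ has halves $I^-$ and $I^+$, put $\psi_I=(\mathbf 1_{I^+}-\mathbf 1_{I^-})/\sqrt{|I|}$.

The vectors $\psi_I$, together with the $\chi_I$ of the at most $l$ maximal dyadic intervals, form an orthonormal basis. Sums over $I$ range over dyadic intervals with $|I|\ge 2$. We write $\theta_{i,I}=\langle M_i,\psi_I\rangle$ and $\theta_{i,J}=(\theta_{i,I})_{I\in J}$. We define $\widehat\theta$ from $\widehat M$ in the same way.

**Definition 5** *A **plan** $\mathcal D$ consists of an ordering of the tasks, a set $Q$ of **pooled** dyadic intervals of length at least two, and a level $\delta_I\in(0,1]$ for each $I\in Q$. Let $Q_w$ be the set of pooled intervals of length $w$. Set $t_I=\delta_I\sqrt{|I|}$ for $I\in Q$, and $t_I=\sigma$ otherwise.*

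**Definition 6** *Let $\Lambda=\sum_{I\in Q}1/\delta_I$. The **cost** of a plan on $A\in[0,1]^{S\times d}$ is*
$$\mathsf{cost}(\mathcal D,A)=\sigma^2\Lambda+\sum_{i\in S}\sum_I\min\big(\langle A_i,\psi_I\rangle^2,\ t_I^2\big).$$

Theorems 1 and 2 follow from the next statement by choosing suitable plans. It assumes no monotonicity within a row.

**Theorem 7** *Given a polynomial size list of plans, Algorithm 1 runs in polynomial time. With high probability, for every $S\subseteq[n]$, every chain $A\in[0,1]^{S\times d}$ and every plan $\mathcal D$ in the list,*
$$\|\widehat M_S-M_S\|_F^2\le\widetilde O\big(\|M_S-A\|_F^2+\mathsf{cost}(\mathcal D,A)+n\sigma^2\big).$$

Lists can be merged. So in Theorem 2, different groups of workers may follow different task orders, provided these come from a known polynomial size family.

## 5. Algorithms

Let $\epsilon=10^{-5}l^{-2}$ and $\mathsf{soft}(q)=\operatorname{sign}(q)(|q|-\zeta)_+$. If $|q-\theta|\le\zeta$, then $\mathsf{soft}(q)$ lies between $0$ and $\theta$ and is within $2\zeta$ of $\theta$.

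### 5.1. Meta Algorithm

**Algorithm 1** Meta Algorithm

1. For each plan, in parallel:
   - Query every basis coefficient of every row. Initialize the pooled coefficients of $\widehat M$ to zero, and the others to $\mathsf{soft}$ of the answer.
   - Run REFINE for $Cl^4$ rounds, where $C$ is a large constant.
2. For each row $i$, let $y^1,y^2,\dots$ be its estimates under the different plans. Query $(i,u)$ for every unit vector $u$ proportional to a nonzero difference $y^k-y^{k'}$, and let $q_u$ be the answer.
3. Choose the $y^k$ that minimizes $\max_u|\langle y^k,u\rangle-q_u|$. Clip its entries to $[0,1]$ and output it as row $i$.

The last two steps are the usual minimum distance selection (Devroye and Lugosi, 2001).

### 5.2. Refine

**Goal:** Decrease the error on every chain that is not yet well estimated, without increasing the error of any row.

**Description:** The current estimate defines two families. The *row sets* are $[n]$ and
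$$G(a,b,e)=\big\{i:\ \|(\widehat M_a-\widehat M_i)_+\|\le4\sqrt e\ \text{ and }\ \|(\widehat M_i-\widehat M_b)_+\|\le4\sqrt e\big\},$$
where $a,b\in[n]$ and $e\in[\zeta^2,2d]$ is an integer power of two. For $0\le k\le|Q_w|$, the *column set* $J_w(a,b,k)$ consists of $k$ intervals in $Q_w$ with the largest values of
$$\widehat z_I(a,b)=\big(\langle\widehat M_b-\widehat M_a,\chi_I\rangle-t_I\big)_+ .$$

**Algorithm 2** REFINE

1. In parallel, run PEEL$(G,J,\widehat\theta_{a,J})$ for every row set $G$, every difference $J$ of two column sets with the same $w$, and every $a\in[n]$.
2. Each run gives every $i\in G$ a *proposal*. This is $\widehat M_i$ with its coefficients in $J$ replaced by the output of that run.
3. For each row $i$ and each of its proposals $y\ne\widehat M_i$, let $u=(y-\widehat M_i)/\|y-\widehat M_i\|$. Use a linear query to get an estimate $q_u$ of $\langle M_i-\widehat M_i,u\rangle$.
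4. For each row $i$ with such a proposal, take the $u$ with the largest $|q_u|$ and add $\mathsf{soft}(q_u)\,u$ to $\widehat M_i$.

### 5.3. Peel

**Goal:** Given $G$, $J$ and $c\in\mathbb R^J$, estimate the matrix $B$ with rows $B_i=\theta_{i,J}-c$ for $i\in G$. The estimate should be accurate on every set of rows that has nearly low rank.

**Algorithm 3** PEEL$(G,J,c)$

Set $\eta=\zeta\sqrt{|G|+|J|}$, $\tau=8\eta/\sqrt\epsilon$ and $G_1=G$. For $j=1,2,\dots$, until $G_j$ is empty:

1. Use a block query to obtain $Y_j$ with $\|Y_j-B_{G_j}\|\le\eta$.
2. Let $\Pi_j$ project onto the right singular vectors of $Y_j$ whose singular values exceed $j\tau$. Let $K_j$ be its rank.
3. For each $i\in G_j$, use $K_j$ linear queries to obtain $y_i$ in the range of $\Pi_j$ with $\|y_i-\Pi_jB_i\|\le\zeta\sqrt{K_j}$.
4. If $\|y_i\|\ge2\zeta\sqrt{K_j/\epsilon}$, retire row $i$ with $\widehat B_i=y_i$. The other rows form $G_{j+1}$.

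Output $c+\widehat B_i$ for each $i\in G$.

## References

B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 1985.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. In *NeurIPS*, 2021.

N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. In *COLT*, 2020.

C. Mao, A. Pananjady, and M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Annals of Statistics*, 2020.

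E. Pilliat, A. Carpentier, and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. *Annals of Statistics*, 2023.

E. Pilliat, A. Carpentier, and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. In *SODA*, 2024.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

N. Shah, S. Balakrishnan, and M. Wainwright. A permutation-based model for crowd labeling: Optimal estimation and robustness. *IEEE Transactions on Information Theory*, 2021.

J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NeurIPS*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

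## Appendix A. Answering Queries

**Proof** [Proof of Lemma 4] Split the observations at random into $L=\Theta(l^6)$ independent batches, and give each stage $\Theta(l)$ fresh batches. Let $\nu^2=L\sigma^2$. In one batch, let $Y_{i,x}$ be $\nu^2$ times the number of ones observed at $(i,x)$. These counts are independent Poisson variables with means $M_{i,x}/\nu^2$. So $E=Y-M$ has independent centered entries of variance at most $\nu^2$, and
$$\log\mathbb E\exp(tE_{i,x})\le\nu^2t^2\qquad\text{for }|t|\le\nu^{-2}.$$

Answer a linear query by the median of $\langle Y_i,u\rangle$ over the batches of the stage. By Chebyshev's and Hoeffding's inequalities, the error exceeds $2\nu$ with probability at most $2^{-Cl}$. Here $C$ can be made as large as we like.

Consider a block query with intervals of length $w$, and put $p=|G|+|J|$. If $wp\le\nu^2$, answer zero. The squared Frobenius error is then at most $wp^2\le\nu^2p$.

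Otherwise answer $(\langle Y_i,\psi_I\rangle)$, using one batch. The errors $X_{i,I}=\langle E_i,\psi_I\rangle$ are independent, and $\log\mathbb E\exp(tX_{i,I})\le\nu^2t^2$ for $|t|\le\sqrt w/\nu^2$. Tropp (2012, Theorem 3.6) shows that independent symmetric random matrices $Z_k$ satisfy, for all $t>0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_kZ_k\Big)\ge v\Big]\le\exp(-tv)\operatorname{tr}\exp\Big(\sum_k\log\mathbb E\exp(tZ_k)\Big).$$
Apply this to the $p\times p$ matrices $X_{i,I}(\mathbf e_i\mathbf e_I^\top+\mathbf e_I\mathbf e_i^\top)$, whose sum has largest eigenvalue $\|X\|$. Take $t=1/(\nu\sqrt p)$, which is allowed because $wp>\nu^2$. Each logarithm is at most $\nu^2t^2(\mathbf e_i\mathbf e_i^\top+\mathbf e_I\mathbf e_I^\top)$ in the semidefinite order, so their sum is at most the identity. Hence
$$\Pr\big[\|X\|\ge Cl\nu\sqrt p\big]\le p\exp(1-Cl).$$

The queries of a stage are independent of its batches. A union bound finishes the proof, with $\zeta=Cl\nu$. ∎

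From now on we assume that all answers meet their guarantees.

## Appendix B. Peel Analysis

**Lemma 8** *PEEL stops after $O(l)$ iterations. For every $N\subseteq G$ and every $F\in\mathbb R^{N\times J}$ of rank at most $r$,*
$$\|\widehat B_N-B_N\|_F^2\le\epsilon\|B_N\|_F^2+\|B_N-F\|_F^2+O\big(rl^3\zeta^2(|G|+|J|)/\epsilon\big).$$

**Proof** By the definition of $\Pi_j$,
$$\|B_{G_j}(\mathrm{Id}-\Pi_j)\|\le j\tau+\eta.\tag{1}$$
A row that survives iteration $j$ has $\|\Pi_jB_i\|\le3\zeta\sqrt{K_j/\epsilon}$. Therefore $\|B_{G_{j+1}}\Pi_j\|_F^2\le9\eta^2K_j/\epsilon$.

By (1), $Y_{j+1}$ is within $j\tau+2\eta$ of $B_{G_{j+1}}\Pi_j$ in operator norm. By Weyl's inequality, the latter matrix has at least $K_{j+1}$ singular values above $\tau-2\eta\ge6\eta/\sqrt\epsilon$. Comparing with its Frobenius norm gives $K_{j+1}\le K_j/4$. Since $K_1\le d$ and every row retires when $K_j=0$, there are $O(l)$ iterations.

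Let $N_j$ be the rows of $N$ that retire in iteration $j$. For $i\in N_j$, orthogonality gives
$$\|\widehat B_i-B_i\|^2=\|y_i-\Pi_jB_i\|^2+\|(\mathrm{Id}-\Pi_j)B_i\|^2 .$$
The retirement rule implies $\|B_i\|\ge\zeta\sqrt{K_j/\epsilon}$. So the first term is at most $\epsilon\|B_i\|^2$.

The second terms add up to $\|Z\|_F^2$, where $Z=B_{N_j}(\mathrm{Id}-\Pi_j)$. By (1), the $r$ largest singular values of $Z$ are at most $(j+1)\tau$. The matrix $F_{N_j}(\mathrm{Id}-\Pi_j)$ has rank at most $r$. So by the Eckart–Young theorem, the squares of the remaining singular values sum to at most $\|B_{N_j}-F_{N_j}\|_F^2$. Summing over $j$ proves the lemma. ∎

It follows that Algorithm 1 uses $O(l^5)$ stages of polynomially many queries and runs in polynomial time.

## Appendix C. Refine Analysis

Fix a plan, a set $S$ and a chain $A\in[0,1]^{S\times d}$. Write $\alpha_{i,I}=\langle A_i,\psi_I\rangle$, and define
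$$\beta_i=l\zeta^2+\|M_i-A_i\|^2+\sum_{I\in Q}\min(\alpha_{i,I}^2,t_I^2)+\sum_{I\notin Q}\min(\alpha_{i,I}^2,\zeta^2),$$
$$\Gamma=\sum_{i\in S}\beta_i+\zeta^2(n+\Lambda).$$
Then $\Gamma$ is bounded by the right hand side of Theorem 7. Let $e_i=\|\widehat M_i-M_i\|^2$ be the current error of row $i$, and let $\mathcal E=\sum_{i\in S}e_i$.

After initialization, $e_i\le\|M_i\|^2\le d$. A coefficient $\theta$ that is not pooled has error at most $\min(|\theta|,2\zeta)$, and REFINE never changes it. Since $\min(|\theta|,2\zeta)\le|\theta-\alpha|+2\min(|\alpha|,\zeta)$, at all times
$$\sum_{I\in Q}(\widehat\theta_{i,I}-\theta_{i,I})^2\ge e_i-8\beta_i\qquad\text{for }i\in S.\tag{2}$$

The *gain* of a proposal $y$ for row $i$ is $e_i-\|y-M_i\|^2$.

**Lemma 9** *A round never increases $e_i$. If row $i$ has a proposal with gain $g$, then $e_i$ decreases by at least $g/2-4\zeta^2$.*

**Proof** Let $\mu$ be the largest value of $|\langle M_i-\widehat M_i,u\rangle|$ over the tested directions. No point on a tested line gains more than $\mu^2$, so $\mu^2\ge g$. For the chosen $u$, the step $\mathsf{soft}(q_u)$ lies between $0$ and $\langle M_i-\widehat M_i,u\rangle$. So the error drops by at least
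$$\mathsf{soft}(q_u)^2\ge(\mu-2\zeta)_+^2\ge\mu^2/2-4\zeta^2.\qquad∎$$

The main step is the following.

**Lemma 10** *There are absolute constants $C_0,c_0>0$ such that if $\mathcal E\ge C_0l^{10}\Gamma$, then one round decreases $\mathcal E$ by at least $c_0\mathcal E/l^3$.*

We first pass to rows with comparable errors. We then find a cheap family of blocks that covers their coefficients, and show that PEEL does well on each block.

### C.1. Regularization Step

The rows with $e_i\le\beta_i/\epsilon$ contribute at most $\Gamma/\epsilon\le\mathcal E/2$ to $\mathcal E$. The other rows of $S$ have $\zeta^2\le e_i\le d$. So there is a power of two $e\in[\zeta^2,2d]$ for which
$$T=\{i\in S:\ e/2<e_i\le e,\ \beta_i\le\epsilon e\}\qquad\text{satisfies}\qquad e|T|=\Omega(\mathcal E/l).\tag{3}$$
Every $i\in T$ has
$$\|\widehat M_i-A_i\|\le2\sqrt e.\tag{4}$$

Order $T$ so that the rows $A_i$ are non-decreasing. We build a binary tree whose nodes are runs of consecutive elements of $T$, starting from the root $T$. A node with first element $a$ and last element $b$ is a leaf if $\|A_b-A_a\|\le12\sqrt e$. Otherwise it is *internal*, and its children are its two halves. The depth is at most $l$.

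### C.2. Constructing the Blocks

For an internal node $N$ with endpoints $a,b$, let $G_N=G(a,b,e)$. By (4), $N\subseteq G_N$.

**Claim** *Each $i\in[n]$ belongs to $G_N$ for at most two internal nodes $N$ of a given depth.*

**Proof** Suppose it does so for three such nodes $N_1<N_2<N_3$, with endpoints $a_k,b_k$. Then $0\le A_{b_2}-A_{a_2}\le A_{a_3}-A_{b_1}$, and
$$A_{a_3}-A_{b_1}=(A_{a_3}-\widehat M_{a_3})+(\widehat M_{a_3}-\widehat M_i)+(\widehat M_i-\widehat M_{b_1})+(\widehat M_{b_1}-A_{b_1}).$$
Taking positive parts gives $\|A_{b_2}-A_{a_2}\|\le(2+4+4+2)\sqrt e$. So $N_2$ is a leaf, which is a contradiction. ∎

Note that the claim uses nothing about row $i$.

Now fix a length $w$. For $i\le j$ in $T$ and $I\in Q_w$, define
$$z_I(i,j)=\big(\langle A_j-A_i,\chi_I\rangle-t_I\big)_+.$$
For an internal node $N$ with endpoints $a,b$, let $k$ be the number of nonzero entries of $z(a,b)$, and put $J_{N,w}=J_w(a,b,k)$. For a leaf, put $J_{N,w}=\emptyset$.

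**Claim** *Every node $N$, with endpoints $a,b$, satisfies*
$$\|z_{Q_w\setminus J_{N,w}}(a,b)\|\le12\sqrt e.\tag{5}$$
*Moreover, the sum of $|J_{N,w}|$ over all $w$ and all nodes of a given depth is at most $\Lambda$.*

**Proof** The vectors $\chi_I$ with $I\in Q_w$ are orthonormal. This gives (5) for a leaf. Together with (4), it also gives $\|\widehat z(a,b)-z(a,b)\|\le4\sqrt e$.

For an internal node, deleting the $k$ entries in the support of $z$ therefore leaves $\widehat z$ with norm at most $4\sqrt e$. Deleting the $k$ largest entries of $\widehat z$ does at least as well. So the left side of (5) is at most $8\sqrt e$.

Over the nodes of one depth, the nonnegative increments $\langle A_b-A_a,\chi_I\rangle$ sum to at most $\sqrt{|I|}$. At most $1/\delta_I$ of them exceed $t_I$. Summing over $I\in Q$ gives the second statement. ∎

We associate a block $(G,J)$ with each pair $(N,w)$:

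- If $N$ has parent $N'$, take $G=G_{N'}$ and $J=J_{N',w}\setminus J_{N,w}$.
- If $N$ is the root, take $G=[n]$ and $J=Q_w\setminus J_{N,w}$.

In both cases $N\subseteq G$. REFINE runs PEEL on this block with $c=\widehat\theta_{a,J}$, where $a$ is the first element of $N$. The two claims and the bound $|Q|\le\Lambda$ give
$$\sum_{(N,w)}(|G|+|J|)=O\big(l^2(n+\Lambda)\big).\tag{6}$$

The sets $N\times J$ cover $T\times Q$. Indeed, given $i\in T$ and $I\in Q_w$, follow the path from the root to the leaf containing $i$, and take the first node $N$ with $I\notin J_{N,w}$.

### C.3. Each Run Has Nearly Low Rank

**Claim** *In the block of $(N,w)$, we have $\|B_N\|_F^2\le289e|N|$. There is also a matrix $F$ of rank $O(1/\epsilon)$ with $\|B_N-F\|_F^2\le25\epsilon e|N|$.*

**Proof** Let $i\le j$ be in $N$ and let $I\in J$. Since $A_j\ge A_i$ and $|\psi_I|=\chi_I$,
$$|\alpha_{j,I}-\alpha_{i,I}|\le\langle A_j-A_i,\chi_I\rangle\le t_I+z_I(i,j).$$
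The left side is also at most $|\alpha_{i,I}|+|\alpha_{j,I}|$. Combining the two bounds,
$$|\alpha_{j,I}-\alpha_{i,I}|\le z_I(i,j)+\min(|\alpha_{i,I}|,t_I)+\min(|\alpha_{j,I}|,t_I).$$
Take norms over $J$, pass from $A$ to $M$, and use $\beta_i,\beta_j\le\epsilon e$. We get
$$\|B_j-B_i\|\le\|z_J(i,j)\|+4\sqrt{\epsilon e}.\tag{7}$$

Let $a,b$ be the endpoints of $N$. We have $\|B_a\|\le\sqrt e$ and $z(a,i)\le z(a,b)$. So (5) and (7) give $\|B_i\|\le17\sqrt e$ for all $i\in N$.

Next set $i_1=a$. Let $i_{k+1}$ be the first later element of $N$ with $\|z_J(i_k,i_{k+1})\|^2>\epsilon e$, for as long as one exists. Say this produces $i_1,\dots,i_r$. For $x,y,t\ge0$ we have $(x-t)_++(y-t)_+\le(x+y-t)_+$. Hence $\sum_kz_J(i_k,i_{k+1})\le z_J(a,b)$. These vectors are nonnegative, so
$$(r-1)\epsilon e\le\sum_k\|z_J(i_k,i_{k+1})\|^2\le\|z_J(a,b)\|^2\le144e.$$
Let $F_i=B_{i_k}$ for the last $i_k\le i$. Then $F$ has rank at most $r$, and (7) gives $\|B_i-F_i\|\le5\sqrt{\epsilon e}$. ∎

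### C.4. Completing the Analysis

**Proof** [Proof of Lemma 10] By Lemma 8 and the last claim, the proposals from the block of $(N,w)$ have total squared error on $N\times J$ at most
$$314\,\epsilon e|N|+O\big(l^3\zeta^2(|G|+|J|)/\epsilon^2\big).$$
Each row of $T$ lies in $N$ for at most $2l^2$ pairs $(N,w)$. By (6), the sum over all pairs is at most $628\epsilon l^2e|T|+O(l^9\Gamma)$. By (3), this is at most $e|T|/50$ when $C_0$ is large.

On the other hand, the sets $N\times J$ cover $T\times Q$. By (2), the current squared errors on these sets add up to at least $(1/2-8\epsilon)e|T|\ge e|T|/3$.

Hence the gains of these proposals, over all $(N,w)$ and $i\in N$, sum to at least $e|T|/4$. Keeping only the best positive gain of each row leaves at least $e|T|/(8l^2)$. By Lemma 9, $\mathcal E$ decreases by at least
$$\frac{e|T|}{16l^2}-4n\zeta^2=\Omega(\mathcal E/l^3).\qquad∎$$

**Proof** [Proof of Theorem 7] Initially $\mathcal E\le nd$, while $\Gamma\ge\sigma^2\ge2^{-l}$. By Lemmas 9 and 10, after $O(l^4)$ rounds we have $\mathcal E\le C_0l^{10}\Gamma$.

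It remains to analyze the selection step. Suppose that some plan gives row $i$ an estimate $y$ with $\|y-M_i\|=D$. Its score $\max_u|\langle y,u\rangle-q_u|$ is at most $D+\zeta$. The same is then true of the selected estimate $y'$. Using the direction of $y-y'$, we get $\|y-y'\|\le2D+2\zeta$, and so $\|y'-M_i\|\le3D+2\zeta$. Clipping does not increase the error. Squaring and summing over $i\in S$ completes the proof. ∎

**Proof** [Proof of Theorem 1] For each $s\in[n]$ we make one plan, using the given order of the tasks. Put $w_0=\sigma\sqrt{d/s}$. Pool the intervals with $|I|\ge w_0$, at level $\delta_I=w_0/|I|$.

A non-decreasing $f\in[0,1]^d$ satisfies $\sum_{|I|=w}|\langle f,\psi_I\rangle|\le\sqrt w$. So $\sum_{|I|=w}\min(\langle f,\psi_I\rangle^2,t_I^2)$ is at most $w\le w_0$ for a length that is not pooled. For a pooled length it is at most $t_I\sqrt w=w_0$. Each length contributes at most $d/w_0$ to $\Lambda$.

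Thus the cost on any $s$ non-decreasing rows is at most $l(sw_0+\sigma^2d/w_0)=2l\sqrt{sd/\lambda}$. Now apply Theorem 7. ∎

## Appendix D. Plans for an Arbitrary Partial Order

Fix $s\in[n]$ and write $R=R_P(s)$. We will construct a list of plans such that every matrix in $\mathsf{Iso}(S,P)$ with $|S|=s$ has cost $\widetilde O(R+\sigma^2)$ on one of them. The idea is that any obstruction to a cheap plan yields a lower bound on $R$. We use ball growing (Awerbuch, 1985), and a game between metrics and decompositions in the spirit of Räcke (2008).

We need the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2).

**Lemma 11** *Let $f_\xi=f_0+\sum_a\xi_av_a$ for $\xi_a\in\{0,1\}$. Suppose the $v_a$ have disjoint supports, $\|v_a\|_F^2\le\sigma^2/16$, and all entries of every $f_\xi$ lie in $[1/4,3/4]$. Then every estimator has risk $\Omega(\sum_a\|v_a\|_F^2)$ on some $f_\xi$.*

This form applies because flipping bit $a$ changes the law of the data by at most $\frac{16}3\lambda\|v_a\|_F^2\le\frac13$ in Kullback–Leibler divergence.

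For example, the constant rows $\frac12+\xi_i\sigma/(4\sqrt d)$ always form a matrix in $\mathsf{Iso}(S,P)$. So the minimax risk with an unknown ranking is $\Omega(s/\lambda)$. It is also at least $R$, which proves the lower bound quoted in Section 1.2.

### D.1. A Metric Relaxation

**Definition 12** *Let $\mathcal K$ be the polytope of pairs $(\rho,h)$, where $\rho$ is a pseudometric on $P$ with values in $[0,1]$, $h$ maps $P$ to $[0,1]$, and*
$$\rho(x,y)\le h(y)-h(x)\qquad\text{whenever }x\preceq y.$$
*We write $\mathsf B(x,r)$ for the closed ball of radius $r$ in $\rho$.*

For a plan $\mathcal D$, let $g_I(\rho)$ be the average of $\rho(x,y)$ over $x\in I^-$ and $y\in I^+$. Define
$$\Phi(\mathcal D,\rho)=\sigma^2\Lambda+s\sum_I\min\Big\{|I|\,g_I(\rho),\ t_I\sqrt{|I|}\,g_I(\rho),\ t_I^2\Big\}.$$

A matrix $A\in\mathsf{Iso}(S,P)$ with $|S|=s$ gives a point of $\mathcal K$, namely
$$\rho_A(x,y)=\frac1s\sum_i|A_{i,x}-A_{i,y}|,\qquad h_A(x)=\frac1s\sum_iA_{i,x}.$$
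We have $|\langle A_i,\psi_I\rangle|\le\sqrt{|I|}$ and $\sum_i|\langle A_i,\psi_I\rangle|\le s\sqrt{|I|}\,g_I(\rho_A)$. Therefore
$$\mathsf{cost}(\mathcal D,A)\le\Phi(\mathcal D,\rho_A).\tag{8}$$

For $w\ge1$ and $0\le r\le1$, put
$$\phi(w,r)=\min\Big\{swr,\ \ s\sigma\sqrt w\,r,\ \ s\sigma^2,\ \ \sigma\sqrt{swr},\ \ (\sigma^4sw)^{1/3}\Big\}.$$
Set $\phi(w,r)=\phi(w,1)$ for $r>1$. This function is non-decreasing in both arguments, and $\phi(w,cr)\le c\,\phi(w,r)$ for $c\ge1$.

### D.2. Small Balls Force a Large Minimax Risk

Fix $(\rho,h)\in\mathcal K$.

**Lemma 13** *For $w\ge1$ and $r>0$, the set $X=\{x:|\mathsf B(x,r)|\le w\}$ has size $O(lwR/\phi(w,r))$.*

**Proof** We may assume $r\le1$ and $X\neq\emptyset$. Let $\delta$ be the largest number in $(0,1]$ with
$$w\delta^2\max(1,s\bar r)\le\sigma^2,\qquad\text{where }\bar r=\min(r,\delta).\tag{9}$$
Either $\delta=1$, or $w\delta^2=\sigma^2$, or $sw\delta^2\bar r=\sigma^2$. In each case $sw\delta\bar r$ equals one of the five terms that define $\phi(w,r)$. So it suffices to prove $R=\Omega(s\delta r'|X|)$, where $r'=\bar r/l$.

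We first find well separated clusters. While points of $X$ remain, pick one, say $x$. Since $2^l>d$, there is $0\le j<l$ such that $\mathsf B(x,(j+1)r')$ contains at most twice as many remaining points as $\mathsf B(x,jr')$. Make the remaining points of the smaller ball a cluster, and remove all points of the larger ball. The resulting clusters $X_a$ are more than $r'$ apart. Their union $X'$ has size at least $|X|/2$.

Let $u(x)=(r'/2-\rho(x,X'))_+$. Its support is the disjoint union of the sets $V_a=\{x:\rho(x,X_a)<r'/2\}$. Each $V_a$ lies in a ball of radius $r$ around a point of $X$, so $|V_a|\le w$. By the triangle inequality,
$$\rho(x,y)\ge u(x)+u(y)\qquad\text{if }x\in V_a,\ y\in V_{a'},\ a\ne a'.\tag{10}$$

On $[s]\times P$, define $H(i,x)=i/s+h(x)$. Since $u$ is $1$-Lipschitz in $\rho$, both $H+u$ and $H-u$ are order-preserving. Choose $\vartheta$ uniformly from $[0,\delta)$, and call the elements of $(\vartheta+\delta\mathbb Z)\cap[-1,3]$ *thresholds*. There are at most $5/\delta$ of them. For a threshold $t$ and bits $\xi_{t,a}$, let
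$$Z_{t,a}=\{(i,x):x\in V_a,\ |H(i,x)-t|<u(x)\},\qquad U_t^\xi=\{H-u\ge t\}\cup\bigcup_{a:\ \xi_{t,a}=1}Z_{t,a}.$$
The sets $Z_{t,a}$ are pairwise disjoint because $u\le\delta/2$. By (9), each has size at most $w(sr'+1)\le2\sigma^2/\delta^2$.

We claim that $U_t^\xi$ is closed upwards. This is clear for $\{H-u\ge t\}$. Suppose $(i,x)\in Z_{t,a}$ and $(j,y)\succeq(i,x)$. Then $H+u>t$ at $(j,y)$. So either $H-u\ge t$ there, or $(j,y)\in Z_{t,a'}$ for some $a'$. In the second case,
$$\rho(x,y)\le H(j,y)-H(i,x)<u(x)+u(y),$$
and (10) forces $a'=a$. This proves the claim.

The functions $f_\xi=\frac14+\frac\delta{10}\sum_t\mathbf 1_{U_t^\xi}$ are therefore order-preserving. They satisfy the hypotheses of Lemma 11 with $v_{t,a}=\frac\delta{10}\mathbf 1_{Z_{t,a}}$. Hence $R=\Omega(\delta^2\sum_{t,a}|Z_{t,a}|)$ for every $\vartheta$.

Each $(i,x)$ with $x\in X'$ lies in some $Z_{t,a}$ with probability $r'/\delta$. Averaging over $\vartheta$ gives $R=\Omega(s\delta r'|X|)$. ∎

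**Lemma 14** *Suppose the points of $Z\subseteq P$ are more than $2lr$ apart, and $|\mathsf B(z,r)|\ge w\ge1$ for all $z\in Z$. Then $|Z|=O(l^2R/\phi(w,r))$.*

**Proof** For each $z$, choose $1\le j\le l$ with $|\mathsf B(z,(j+1)r)|\le2|\mathsf B(z,jr)|$. Let $\mathsf B_z=\mathsf B(z,jr)$. These balls are disjoint, and every $x\in\mathsf B_z$ has $|\mathsf B(x,r)|\le2|\mathsf B_z|$.

Let $v\in\{w,2w,4w,\dots\}$. By Lemma 13, the balls with $v\le|\mathsf B_z|<2v$ have total size $O(lvR/\phi(4v,r))$. So there are $O(lR/\phi(w,r))$ of them. At most $l$ values of $v$ occur. ∎

### D.3. Constructing the Plans

**Lemma 15** *Given $(\rho,h)\in\mathcal K$, we can find in polynomial time a plan with $\Phi(\mathcal D,\rho)=O(l^6R+\sigma^2)$.*

**Proof** We first show that, for any ordering, the levels can be chosen so that each interval $I$ contributes at most $2\phi(w,g)$ to $\Phi$. Here $w=|I|$ and $g=g_I(\rho)$.

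If one of the first three terms attains the minimum in $\phi(w,g)$, do not pool $I$. Otherwise pool it, so that it contributes at most $\sigma^2/\delta_I+sw\delta_I\min(g,\delta_I)$. Take $\delta_I=\sigma/\sqrt{swg}$ if the fourth term is the minimum, and $\delta_I=(\sigma^2/(sw))^{1/3}$ if the fifth is. In both cases $\delta_I<1$, because the minimum is less than $swg$, and the contribution is at most $2\phi(w,g)$.

It remains to find an ordering with $\sum_I\phi(|I|,\operatorname{diam}I)=O(l^6R+\sigma^2)$. Let $r_0=\min(1,\sigma^2)/(16sdl^2)$ and $r_j=(8l)^jr_0$. Let $m=O(l)$ be the first index with $r_m\ge1$.

For each $1\le j\le m$, scan all tasks in decreasing order of $|\mathsf B(x,2r_{j-1})|$. If $x$ is within $r_j/2$ of an earlier center of this scan, let $p_j(x)$ be such a center. Otherwise make $x$ a center and let $p_j(x)=x$.

Put $a_0(x)=x$ and $a_j=p_j\circ a_{j-1}$. By induction, $\rho(x,a_j(x))\le r_j$. Order the tasks lexicographically by $(a_m,\dots,a_0)$. Then every fiber of $a_j$ is contiguous and has diameter at most $2r_j$.

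Fix $w$ and $j\ge1$. We count the dyadic intervals of length $w$ and diameter more than $2r_j$. Call $x$ *light* if $|\mathsf B(x,r_{j-1})|\le w$.

- By Lemma 13, $O(lR/\phi(w,r_{j-1}))$ of these intervals consist only of light tasks.
- Any other such interval contains a task $x$ that is not light. The ball of radius $2r_{j-1}$ around $a_{j-1}(x)$ then has more than $w$ points. By the order of the scan, so does the ball around $a_j(x)$. The centers are more than $r_j/2=2l\cdot2r_{j-1}$ apart, so Lemma 14 leaves $O(l^2R/\phi(w,r_{j-1}))$ possibilities for $a_j(x)$. The interval meets the fiber of this center but is not contained in it. For each fiber, at most two dyadic intervals of length $w$ do this.

We have $\phi(w,2r_{j+1})\le128l^2\phi(w,r_{j-1})$. So the intervals of length $w$ with diameter in $(2r_j,2r_{j+1}]$ contribute $O(l^4R)$ in total. There are $O(l^2)$ pairs $(w,j)$. Finally, the intervals of diameter at most $2r_1$ contribute at most $2r_1sdl\le\sigma^2$. ∎

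**Proof** [Proof of Theorem 2] We use the following guarantee for online gradient ascent (Zinkevich, 2003). Consider concave $L$-Lipschitz payoffs on a compact convex set of diameter $D$. After $m$ steps, the average payoff is at least that of the best fixed point minus $O(DL/\sqrt m)$. This holds even if each payoff is chosen after seeing the current point.

Run this method on $\mathcal K$, which has diameter at most $2d$. At the point $(\rho_k,h_k)$, use the payoff $\Phi(\mathcal D_k,\cdot)$, where $\mathcal D_k$ is the plan from Lemma 15. This payoff is concave and $sdl$-Lipschitz. After a polynomial number $m$ of steps, every $(\rho,h)\in\mathcal K$ satisfies
$$\min_k\Phi(\mathcal D_k,\rho)\le\frac1m\sum_k\Phi(\mathcal D_k,\rho)\le\frac1m\sum_k\Phi(\mathcal D_k,\rho_k)+\sigma^2=O(l^6R+\sigma^2).$$

Take the union of these lists over all $s\in[n]$. By (8), every $A\in\mathsf{Iso}(S,P)$ has cost $O(l^6R_P(|S|)+\sigma^2)$ on some plan in the union. Apply Theorem 7, with $A$ attaining $\mathsf{opt}_P(S)$. ∎

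## Appendix E. The Price of the Other Workers

We use the following form of the bipartite planted clique conjecture (Brennan and Bresler, 2020).

**Conjecture 16** *Let $n$ and $d$ be polynomially related, let $s=o(\sqrt n)$, and let $k=o(\sqrt d)$. No randomized polynomial time test distinguishes, with error probability $o(1)$, a uniformly random $X\in\{0,1\}^{n\times d}$ from one in which a uniformly random $s\times k$ submatrix has been set to ones.*

**Proof** [Proof of Theorem 3] We may assume $\gamma<1/10$. Let $P$ be an antichain. Up to rounding, take
$$d=n^{2/3-\gamma},\qquad s=n^{1/2-\gamma/8},\qquad k=\sqrt d\,n^{-\gamma/8},$$
so that $sk=n^{5/6-3\gamma/4}$. Apply Theorem 7 to a matrix with $s$ rows, using the plan that pools every interval at level $s^{-1/3}$. This gives $R_P(s)=\widetilde O(ds^{1/3}+s)=\widetilde O(n^{5/6-\gamma})$.

We now turn $X$ into observations. Let $\mu=1/(4l)$. For each position, draw $m\sim\mathsf{Poi}(1)$. With probability $1-o(1)$, all of these counts are at most $l$, and otherwise we stop. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $m$ independent Bernoulli variables with means $\frac12$ and $\frac12+\mu$ respectively. Since $(1+2\mu)^m\le2$, the measure $2\mathbb P_0-\mathbb P_1$ is a probability distribution.

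Draw the observations at $(i,x)$ from $\mathbb P_1$ if $X_{i,x}=1$, and from $2\mathbb P_0-\mathbb P_1$ otherwise. A uniformly random bit then produces exactly $\mathbb P_0$. So if $S\times K$ is planted, the output is within total variation $o(1)$ of a sample from $M=\frac12+\mu\mathbf 1_{S\times K}$. This matrix has $\mathsf{opt}_P(S)=0$.

Suppose an efficient estimator had the improved guarantee. Its error on $S$ would be $\widetilde O(n^{5/6-\gamma})=o(\mu^2sk)$. Then for some $i\in S$, the set $K_i=\{x:\widehat M_{i,x}>\frac12+\frac\mu2\}$ would differ from $K$ in $o(k)$ elements.

Our test accepts if, for some $i\in[n]$, we have $|K_i|\ge k/2$ and at least $s$ rows of $X$ have at least 90% ones on $K_i$. It accepts a planted matrix with probability $1-o(1)$. By Hoeffding's inequality, it accepts a uniformly random matrix with probability at most
$$\sum_{k'\ge k/2}n^sd^{k'}\exp(-0.32\,sk')=o(1).$$
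This contradicts Conjecture 16. ∎
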